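# Count Matrices with a Low Rank Logarithm Split into Few Rank-One Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a matrix $A$ holds positive integer counts, none larger than $m$, and its entrywise logarithm has rank $s$. This is the ideal case of the model behind word embeddings. A real matrix with a low rank logarithm can have full rank. Can a large matrix of counts do the same, and if not, what does it look like?

We show that, for fixed $s$, the rows and columns of $A$ can be partitioned into a grid of at most $(\log m)^{s+o(1)}$ rank-one blocks, however large $A$ is. The exponent $s$ is optimal. The result extends to rational entries and tolerates a quasi-polynomially small error in the logarithm, and the grid can be found in nearly linear time. We also treat positive real matrices. If $A$ has rank $r$ and $\log A$ has rank $s$, then $O_r(s^{r-1})$ rank-one submatrices suffice to partition $A$, and this is tight.

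## 1 Introduction

Many learning methods transform a matrix entry by entry before factorizing it. Word embedding is a standard example. GloVe [PSM14] fits co-occurrence counts by

$$\log A_{i,j}\approx a_i+b_j+\langle p_i,q_j\rangle,\qquad p_i,q_j\in\mathbb R^s .$$

Liang, Song, Wang, Yang and Yang [LSW+20] gave streaming algorithms for the low rank approximation of such transformed matrices. To explain why linear sketches of $A$ do not suffice, they compared $\operatorname{rank}(A)$ with $\operatorname{rank}(\log A)$ in their Appendix D. They observed that a Vandermonde matrix has full rank while its logarithm has rank one. They also observed that the logarithm of a rank-one matrix has rank at most two.

However, their streams have polynomial length, and an $n\times n$ Vandermonde matrix with distinct positive integer nodes has an entry of size at least $n^{n-1}$. So the first example cannot arise from such a stream. The second observation gives matrices that can: any matrix assembled from a few rank-one blocks has a low rank logarithm. We ask whether there are any others.

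In this paper we show that there are none, provided that "a few" is allowed to be polylogarithmic. Our contributions are:

- **Count matrices.** Let $A$ have positive rational entries with numerators and denominators at most $m$. If the fit above has entrywise error at most $\exp(-(\log m)^{1+\epsilon})$, then $A$ is exactly a grid of at most $(\log m)^{s+\epsilon}$ rank-one blocks (Theorem 4.2). Here $s,\epsilon$ are fixed and $m$ is large.
- **Optimality.** The exponent $s$ cannot be lowered, and the statement fails at error $m^{-s}$. For $s=1$, deciding whether $o(\log m)$ blocks suffice is equivalent to the four exponentials conjecture over the rationals (Theorems 4.3 and 4.4).
- **Real matrices.** A positive matrix of rank $r$ with an exact fit in dimension $s$ splits into $2^{O(r^2)}(s+1)^{r-1}$ rank-one submatrices. Some such matrices need $\binom{r+s-1}{s}$ (Theorem 5.1).

These results describe exact and very accurate fits. They make no claim about the much coarser fits seen on real corpora.

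**Road Map.** Section 2 reviews earlier work and Section 3 states the problem. Section 4 treats count matrices and Section 5 treats real matrices. Section 6 returns to low rank approximation in streams. The remaining proofs, and the published tools they use, are in the appendix.

## 2 Related Work

Low rank approximation of entrywise transformed matrices has been studied in the distributed model [WZ16] and in streams [LSW+20, JLS+21]. The effect of entrywise maps on rank also appears in work on the softmax bottleneck [GGBS19], which gives conditions under which a nonlinearity increases the rank. We instead describe the matrices for which the rank stays small. We know of no earlier bound on the number of rank-one blocks in either of our settings.

For entries in $\{1,2\}$, every rank-one submatrix splits into at most two monochromatic rectangles. The dependence on $s$ at $m=2$ is therefore the subject of the log-rank conjecture [LS88]. We work in the opposite regime, where $s$ is fixed and $m$ grows.

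The closest earlier result is the Waldschmidt–Masser theorem [Wal81, Mas81]; see [Das23] for an exposition. It implies that treating the logarithms of the primes as independent variables at most doubles the rank of a matrix of logarithms of rationals. For exact fits, this and a lattice point count lead to the exponent $2s$. Removing the factor two from that theorem is a case of the structural rank conjecture. We obtain the exponent $s$ without that conjecture, and for approximate fits. Quantitative versions of the theorem appear in [Wal00], and our Lemma B.3 is a statement of that kind.

Several of our tools are borrowed. Theorem 4.1 is an application of the determinant method of Laurent [Lau91] and Bombieri–Pila [BP89]. Our main external ingredient is Philippon's zero estimate [Phi86]. We use it in a range where the evaluation map need be neither injective nor surjective, a range studied by Fischler and Nakamaye [FN12]. Our greedy selection of rows is modeled on Chang's covering argument [Cha02].

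For real matrices we use the Rolle method of Khovanskii [Kho91], in the logarithmic form developed by Bihan and Sottile [BS07]. The binomial coefficient in Theorem 5.1 also appears in recent lower bounds for fewnomial systems [Bih26, WW26]. Those papers count solutions of square systems, whereas we must handle arbitrarily many equations and solution sets of positive dimension.

## 3 Preliminaries

**Notation.** Logarithms are natural and act entrywise. Matrices may be rectangular, with at most $n$ rows and $n$ columns. We write $[m]=\{1,\dots,m\}$, and $s\ge1$ throughout. For a subset $X$ and a subgroup $U$ of an abelian group, $|X/U|$ is the number of cosets of $U$ that meet $X$.

The *height* of a positive rational $u/v$ in lowest terms is $h(u/v)=\log(uv)$. It satisfies $h(xy)\le h(x)+h(y)$ and $h(x^c)=|c|h(x)$ for $c\in\mathbb Z$. A matrix is *$m$-bounded* if every entry has the form $u/v$ with $u,v\in[m]$.

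**Problem Definition.** An *$(s,\delta)$-embedding* of a positive matrix $A$ consists of $a_i,b_j\in\mathbb R$ and $p_i,q_j\in\mathbb R^s$ such that

$$|\log A_{i,j}-a_i-b_j-\langle p_i,q_j\rangle|\le\delta\qquad\text{for all } i,j.$$

Let $\chi(A)$ be the least number of rank-one submatrices that partition the entries of $A$. Let $\operatorname{grid}(A)$ be the least number when the submatrices must come from one partition of the rows and one partition of the columns. Then

$$\operatorname{rank}(A)\le\chi(A)\le\operatorname{grid}(A),\qquad \operatorname{rank}(\log A)\le2\chi(A).$$

We seek a converse to the last inequality.

**Problem 3.1** (rank-one decomposition). Given that $A$ has an $(s,\delta)$-embedding, bound $\chi(A)$ or $\operatorname{grid}(A)$ independently of $n$.

We will use the *normalization* of $A$, defined by

$$B_{i,j}=\frac{A_{i,j}A_{1,1}}{A_{i,1}A_{1,j}}.$$

It rescales rows and columns, so it preserves rank, $\chi$ and $\operatorname{grid}$. Its first row and column consist of ones. If $A$ has an $(s,\delta)$-embedding, then $\log B$ is entrywise within $4\delta$ of the matrix $(\langle p_i-p_1,q_j-q_1\rangle)$, which has rank at most $s$. If $A$ is $m$-bounded, then the entries of $B$ have height at most $8\log m$.

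## 4 Block Structure of Count Matrices

We first bound the rank of an integer matrix. We then apply this bound to auxiliary matrices to obtain the blocks.

### 4.1 Bounding the Rank

The exponential is well approximated by polynomials, so a matrix with an accurate embedding is close to one of small rank. Its large minors are then smaller than one. If they are integers, they vanish.

**Theorem 4.1** (rank of a count matrix). *Fix $s$ and $\gamma\in(0,1]$, and let $m$ be sufficiently large. If $A$ has entries in $[m]$ and an $(s,m^{-1-\gamma})$-embedding, then*

$$\operatorname{rank}(A)\le(4/\gamma)(25\log m)^s .$$

### 4.2 From Rank to Rank-One Blocks

Small rank alone does not give few blocks, as the matrix $(i+j)$ shows. The additional fact we use is that entrywise products of rows of $B$, and of columns of $B$, still have embeddings of dimension $s$. Theorem 4.1 therefore applies to matrices of such products. A zero estimate converts their small rank into multiplicative relations among the rows, and these relations define the blocks.

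This argument handles only a bounded number of rows at a time, so Algorithm 1 selects the rows greedily. For a partition $\mathcal P$ of the columns, let $U(\mathcal P)$ be the space of real row vectors that are constant on each class.

> **Algorithm 1** RankOneGrid$(A,m,s,\epsilon)$
>
> 1. Let $B$ be the normalization of $A$. Set $\kappa\gets\epsilon/(s+3)$, $L\gets\lceil8\log m\rceil$, $D\gets\lceil L^\kappa\rceil$ and $R\gets D^{s+1}L^s$.
> 2. Set $t\gets0$ and $\mathrm{Box}_0\gets\{0\}$. Let $\mathcal P_0$ have a single class.
> 3. Look for a row $y$ of $\log B$ with $cy\notin\mathrm{Box}_t+U(\mathcal P_t)$ for all $c\in[D]$. If there is none, go to Line 6.
> 4. Set $t\gets t+1$, $y_t\gets y$ and $\mathrm{Box}_t\gets\{\sum_{a\le t}e_ay_a: e_a\in\mathbb Z,\ |e_a|\le D\}$.
> 5. For each $E\in\{-2D,\dots,2D\}^{t\times t}$, partition the columns $j$ by the value of $E\,(y_{1,j},\dots,y_{t,j})^\top$. Let $\mathcal P_t$ be one of these partitions with $|\mathcal P_t|\cdot|\mathrm{Box}_t/U(\mathcal P_t)|\le R$. Go to Line 3.
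> 6. Return $\mathcal P_t$ and the partition of the rows of $\log B$ by congruence modulo $U(\mathcal P_t)$.

The logarithms are only notation: after exponentiating, every test compares rational numbers. The algorithm does not need to know the embedding. Its guarantee is the following theorem, proved in Appendix B.

**Theorem 4.2** (rank-one grid). *Fix $s$ and $\epsilon\in(0,1]$, and let $m$ be sufficiently large. If $A$ is $m$-bounded and has an $(s,\delta)$-embedding with $\delta=\exp(-(\log m)^{1+\epsilon})$, then*

$$\operatorname{grid}(A)\le(\log m)^{s+\epsilon}.$$

*Algorithm 1 finds such a grid in time $n^2(\log mn)^{O_{s,\epsilon}(1)}$.*

### 4.3 Optimality

The next two theorems are proved in Appendix D.

**Theorem 4.3** (lower bounds). *Fix $s$ and let $m$ be sufficiently large. There are matrices with entries in $[m]$ that have, respectively,*

1. *an $(s,0)$-embedding and rank $\lfloor\log m/(s\log\log m)\rfloor^s$;*
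2. *an $(s,m^{-s})$-embedding and $\chi\ge\lfloor m^{1/(4s+4)}\rfloor$;*
3. *an $(s,1/m)$-embedding and arbitrarily large rank.*

Thus, for exact embeddings, the largest values of rank, $\chi$ and $\operatorname{grid}$ are all $(\log m)^{s\pm o(1)}$. Their precise order depends on a problem that goes back to Alaoglu and Erdős [AE44]. The *rational four exponentials conjecture* concerns two pairs of reals $x_1,x_2$ and $y_1,y_2$, each linearly independent over $\mathbb Q$. It asserts that some $e^{x_ay_b}$ is irrational.

**Theorem 4.4** (dimension one). *Consider matrices with entries in $[m]$ and a $(1,0)$-embedding. If the rational four exponentials conjecture is true, they all satisfy $\operatorname{grid}(A)=O(\log m/\log\log m)$. If it is false, some have rank $\Omega(\log m)$.*

## 5 Block Structure of Real Matrices

For real entries, the Vandermonde example shows that another hypothesis is needed. A bound on $\operatorname{rank}(A)$ is necessary, and we show that it is sufficient.

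We view the rows as points of an analytic set defined by the columns. Only $r(s+1)$ of the columns are needed to control the curves in this set. If all rows are isolated points, we count them. If a curve exists, it divides the columns into few classes of smaller rank, and we recurse. Appendix C has the details.

**Theorem 5.1** (simultaneously low rank). *If a positive matrix $A$ has rank at most $r$ and an $(s,0)$-embedding, then*

$$\chi(A)\le2^{O(r^2)}(s+1)^{r-1}.$$

*For all $r,s\ge1$, some such matrix has $\chi(A)\ge\binom{r+s-1}{s}$.*

**Remark 5.2.** Fix $r\ge2$. If a positive $n\times n$ matrix of rank $r$ has no zero $2\times2$ minor, then $\chi\ge n$. Hence its logarithm has rank $\Omega_r(n^{1/(r-1)})$. The example in Appendix D attains this order.

## 6 Application to Low Rank Approximation

Let $C$ be an $n\times n$ matrix built by fewer than $m$ updates of size $\pm1$, with nonnegative final entries. Let $M=\log(1+C)$, and let $[M]_k$ be its best rank-$k$ approximation.

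**Theorem 6.1** (small residual). *Fix $k\ge1$ and $\gamma,\epsilon\in(0,1]$, and let $m$ be sufficiently large.*

1. *If $\|M-[M]_k\|_F\le m^{-1-\gamma}$, then a one-pass linear sketch of $O(n\log^km)$ words recovers $C$ exactly with probability at least $9/10$.*
2. *If $\|M-[M]_k\|_F\le\exp(-(\log m)^{1+\epsilon})$, then $\operatorname{grid}(1+C)\le(\log m)^{k+\epsilon}$. Every real entrywise power of $1+C$ then has rank at most $(\log m)^{k+\epsilon}$.*

*Proof.* The Frobenius norm bounds every entry, and entrywise powers preserve rank-one blocks. So Part 2 follows from Theorem 4.2.

For Part 1, Theorem 4.1 gives $\operatorname{rank}(C)\le w$ for some $w=O(\log^km)$. Maintain $SC$ and $CT$, as in [CW09], where $S$ and $T^\top$ are $w\times n$ with independent entries uniform in $[20w]$. By the Schwartz–Zippel lemma, $\operatorname{rank}(SCT)=\operatorname{rank}(C)$ with probability at least $9/10$. In that case $C=CT(SCT)^\dagger SC$. ∎

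Since Theorem 4.2 allows rational entries, it also covers the normalized counts $1+N_{i,j}N/(N_iN_j)$ used in the experiments of [LSW+20].

## 7 Conclusions

We characterized count matrices with a low rank logarithm as grids of polylogarithmically many rank-one blocks, and we determined the exponent. We obtained a similar description of real matrices for which both ranks are small.

Two questions remain. We do not know whether error $m^{-c}$, with $c$ large in terms of $s$, already forces a small grid. We also do not know whether the bound in Theorem 5.1 can be made polynomial in $r$ for fixed $s$.

## A Tools

For positive integers $d,D$, put $K_d=\{-D,\dots,D\}^d$. For $x\in(\mathbb C^*)^d$ and $e\in\mathbb Z^d$, write $x^e=\prod_ax_a^{e_a}$. For a finite set $\Sigma\subset(\mathbb C^*)^d$, let $\Sigma[d]$ be the set of coordinatewise products of $d$ of its elements, with repetition allowed. For a subgroup $\Phi\le\mathbb Z^d$, let $|\Sigma|_\Phi$ be the number of distinct functions $e\mapsto x^e$ on $\Phi$, as $x$ ranges over $\Sigma$.

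**Theorem A.1** (zero estimate on a torus; [Phi86, Théorème 2.1], see also [Wal00, Chapter 5]). *Suppose $\Sigma$ contains the all-ones vector, and a nonzero Laurent polynomial with exponents in $K_d$ vanishes on $\Sigma[d]$. Then there is a subgroup $\Phi\ne0$ with $\mathbb Z^d/\Phi\cong\mathbb Z^u$ such that*

$$|\Sigma|_\Phi\cdot u!\operatorname{vol}(\Pi)\le d!\,(2D)^d .$$

*Here $\Pi$ is the image of $[-D,D]^d$ in $\mathbb R^u$, with volume $1$ if $u=0$.*

The set $\Pi$ is a full-dimensional lattice polytope, so $u!\operatorname{vol}(\Pi)\ge1$. By Blichfeldt's inequality [Bli21], it contains at most $u!\operatorname{vol}(\Pi)+u$ lattice points. Since $u<d$, Theorem A.1 gives

$$|\Sigma|_\Phi\cdot|K_d/\Phi|\le d\cdot d!\cdot|K_d|.\tag{1}$$

**Theorem A.2** (Bézout inequalities; [Ful98, §8.4 and §12.3]).

1. *If a system of bilinear equations has finitely many solutions in $\mathbb P^a\times\mathbb P^b$ over $\mathbb C$, then it has at most $\binom{a+b}{a}$.*
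2. *Consider $a+b$ polynomials in $(x,y)\in\mathbb C^a\times\mathbb C^b$, of degree at most $\alpha$ in $x$ and at most $\beta$ in $y$. They have at most $\binom{a+b}{a}\alpha^a\beta^b$ isolated common zeros.*

**Theorem A.3** (curve selection; see [BM88]). *Every neighborhood of a non-isolated point of a real analytic set contains a nonconstant real analytic arc in that set.*

## B Proofs for Count Matrices

### B.1 Proof of Theorem 4.1

Let $H=\log m\ge4$, $\delta=m^{-1-\gamma}$, and $\lambda_{i,j}=a_i+b_j+\langle p_i,q_j\rangle\in[-1,H+1]$. By changing the $a_i$ and $b_j$, we may assume $p_1=q_1=0$. Then

$$|\langle p_i,q_j\rangle|=|\lambda_{i,j}-\lambda_{i,1}-\lambda_{1,j}+\lambda_{1,1}|\le3H,\qquad a_i+b_j\le5H .$$

Put $t=\lceil24H\rceil$ and

$$\widehat A_{i,j}=e^{a_i+b_j}\sum_{u<t}\frac{\langle p_i,q_j\rangle^u}{u!}.$$

There are at most $t^s$ monomials of degree below $t$ in $s$ variables, so $\operatorname{rank}(\widehat A)\le t^s$. Moreover,

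$$|A_{i,j}-\widehat A_{i,j}|\le m(e^\delta-1)+e^{8H}(3eH/t)^t\le2m^{-\gamma}+e^{8H-t}\le3m^{-\gamma},$$

where the first step uses Taylor's theorem and $t!\ge(t/e)^t$, and the second uses $3eH/t\le1/e$.

Let $k=\lceil1+2/\gamma\rceil\le4/\gamma$ and $w=kt^s$. Consider any $w\times w$ submatrix $A'$ of $A$. Its singular values are at most $wm$, and all but the largest $t^s$ are at most $3wm^{-\gamma}$. Hence

$$|\det A'|\le\big((3w)^km^{1-\gamma(k-1)}\big)^{t^s}\le\big((3w)^k/m\big)^{t^s}<1$$

for large $m$. The determinant is an integer, so it is zero. Thus $\operatorname{rank}(A)<w$. ∎

### B.2 From Small Rank to Multiplicative Relations

Inequality (1) uses only one vanishing polynomial. Small rank supplies many, and we use the surplus to impose vanishing on additional translates. This replaces $|K_d|$ by the rank.

**Lemma B.1.** *Let $Q\subset\mathbb Q_{>0}^d$ be finite and contain the all-ones vector. Let $w$ be the rank of $(x^e)_{e\in K_d,\,x\in Q[d]}$. Then some subgroup $\Phi\le\mathbb Z^d$ satisfies*

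$$|Q|_\Phi\cdot|K_d/\Phi|\le2d^2\,d!\,w .$$

*Proof.* If $|K_d|\le dw$, take $\Phi=0$. Otherwise let $T\ge1$ be the largest integer with $dTw<|K_d|$. Then $|K_d|\le2dTw$.

Let $\theta$ be a vector of $d$ distinct primes that divide no numerator or denominator in $Q$. Put

$$\Sigma=\{\theta^tx: 0\le t<T,\ x\in Q\},$$

with powers and products taken coordinatewise. The set $\Sigma[d]$ is covered by at most $dT$ translates $\theta^tQ[d]$. Passing to a translate rescales the rows of the evaluation matrix, so it preserves the rank. Hence evaluation on $\Sigma[d]$ has rank at most $dTw<|K_d|$, and some nonzero Laurent polynomial with exponents in $K_d$ vanishes there.

Take $\Phi\ne0$ satisfying (1). Suppose $(\theta^tx)^e=(\theta^{t'}x')^e$ for a nonzero $e\in\Phi$. Comparing the exponents of a prime $\theta_a$ with $e_a\ne0$ gives $t=t'$. Therefore $|\Sigma|_\Phi=T|Q|_\Phi$. Dividing (1) by $T$ proves the lemma. ∎

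**Lemma B.2.** *Let $d,D\ge1$, and let $H\ge1$ be sufficiently large in terms of $s$. Let $Z$ be a positive rational matrix with $d$ rows, an all-ones column, and entries of height at most $H$. Suppose $\log Z$ is entrywise within $\eta=e^{-5d^2DH}$ of a matrix of rank at most $s$. If $Q$ is the set of columns of $Z$, then some $\Phi\le\mathbb Z^d$ satisfies*

$$|Q|_\Phi\cdot|K_d/\Phi|\le c_{s,d}(DH)^s,$$

*where $c_{s,d}$ depends only on $s$ and $d$.*

*Proof.* Every $x\in Q[d]$ has coordinates $x_a=u_a/v_a$ with $u_av_a\le e^{dH}$. Multiply column $x$ of the matrix in Lemma B.1 by $\prod_a(u_av_a)^D$. Its entries become the positive integers

$$\prod_au_a^{D+e_a}v_a^{D-e_a}\le m':=\lfloor e^{2d^2DH}\rfloor .$$

We have $\log x^e=\langle e,\log x\rangle$, and $\log x$ is a sum of $d$ columns of $\log Z$. Replace those columns by their approximations, and absorb the column multipliers into the terms $b_j$. This gives an embedding of dimension $s$ with error at most

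$$d^2D\eta\le e^{-4d^2DH}\le(m')^{-2}.$$

Theorem 4.1 with $\gamma=1$ gives $w\le4(50d^2DH)^s$. Now apply Lemma B.1. ∎

### B.3 Bounding the Exact Rank of the Logarithm

From now on, assume the hypotheses of Theorem 4.2 and use the parameters of Algorithm 1. Put

$$\rho=\lceil2s+s/\kappa\rceil+1,$$

which depends only on $s$ and $\epsilon$. We will use two estimates:

$$L\le D^{1/\kappa},\qquad D^2L=o(\log(1/\delta))\quad\text{as }m\to\infty.\tag{2}$$

The second holds because $2\kappa<\epsilon$. The first implies $R\le D^\rho$.

**Lemma B.3.** *For sufficiently large $m$, we have $\operatorname{rank}(\log B)<\rho$.*

*Proof.* Suppose $\log B$ has a nonsingular $\rho\times\rho$ submatrix $\Lambda$. Let the columns of $F$ list $\{0,\dots,D\}^\rho$, and define $Z$ by $\log Z=\Lambda F$.

The matrix $Z$ is rational and has an all-ones column. Its entries have height at most $H=\rho DL$, and $\log Z$ is within $4\rho D\delta$ of a matrix of rank at most $s$. By (2), Lemma B.2 applies with $d=\rho$. It gives a subgroup $\Phi$, of rank $u$ say, with

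$$|Q|_\Phi\cdot|K_\rho/\Phi|=O\big((D^2L)^s\big)=O(D^{\rho-1}).$$

We bound both factors from below. Some $\rho-u$ coordinate vectors are independent modulo the span of $\Phi$, so $|K_\rho/\Phi|\ge D^{\rho-u}$.

Next, send $f\in\mathbb R^\rho$ to the function $e\mapsto e^\top\Lambda f$ on $\Phi$. Since $\Lambda$ is nonsingular, this linear map has rank $u$. It is therefore injective on the span of some $u$ coordinate vectors, and so $|Q|_\Phi\ge D^u$.

The product is at least $D^\rho$, which is a contradiction for large $m$. ∎

### B.4 Proof of Theorem 4.2

Let $N=\rho^3$.

**Line 5 succeeds whenever $1\le t\le N$.** Apply Lemma B.2 to the $t$ selected rows of $B$, with $H=L$. Its error hypothesis holds by (2). For large $m$ we have $c_{s,t}\le D$ for all $t\le N$, so

$$|Q|_\Phi\cdot|K_t/\Phi|\le c_{s,t}(DL)^s\le R .$$

Let the rows of $E$ be a maximal linearly independent subset of $\Phi\cap\{-2D,\dots,2D\}^t$, padded with zero rows. The resulting partition has $|\mathcal P_t|\le|Q|_\Phi$.

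Suppose $e,e'\in K_t$ and $e-e'\in\Phi$. Then $e-e'$ lies in the row space of $E$, so $\sum_a(e_a-e'_a)y_a$ is constant on each class of $\mathcal P_t$. Thus $|\mathrm{Box}_t/U(\mathcal P_t)|\le|K_t/\Phi|$, and this $E$ passes the test.

**The algorithm stops before $t$ reaches $N$.** Suppose instead that it constructs $\mathcal P_0,\dots,\mathcal P_N$. Let $V$ be the row space of $\log B$, and set

$$W_t=V\cap U(\mathcal P_t)\cap\dots\cap U(\mathcal P_N).$$

By Lemma B.3, $\dim V<\rho$. So $W_t$ is already the intersection of $V$ with at most $\rho$ of the spaces $U(\mathcal P_{t'})$, $t'\ge t$. For each such $t'$, the set $\mathrm{Box}_t\subseteq\mathrm{Box}_{t'}\subset V$ meets at most $R$ cosets of $U(\mathcal P_{t'})$. Consequently,

$$|\mathrm{Box}_t/W_t|\le R^\rho\le D^{\rho^2}.\tag{3}$$

The increasing chain $W_0\subseteq\dots\subseteq W_N$ takes at most $\rho$ values. Hence $W_{t_0}=W_{t_1}$ for some indices with $t_1-t_0=\rho^2$. Consider the sums

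$$\sum_{t_0<a\le t_1}e_ay_a,\qquad e_a\in\{0,\dots,D\}.$$

Suppose two different coefficient vectors give sums that are congruent modulo $W_{t_1}$. Let $a$ be the last index at which they differ. Since $W_{t_1}=W_{t_0}\subseteq U(\mathcal P_{a-1})$, we get

$$cy_a\in\mathrm{Box}_{a-1}+U(\mathcal P_{a-1})\quad\text{for some }c\in[D].$$

Line 3 excludes this. Therefore $|\mathrm{Box}_{t_1}/W_{t_1}|\ge(D+1)^{\rho^2}$, which contradicts (3).

**The output is a small rank-one grid.** If two rows of $\log B$ are congruent modulo $U(\mathcal P_t)$, the corresponding rows of $B$ are proportional on every column class. So all the blocks have rank one.

At termination, every row of $\log B$ is congruent to $z/c$ for some $z\in\mathrm{Box}_t$ and $c\in[D]$. The number of blocks is thus at most

$$|\mathcal P_t|\cdot D\cdot|\mathrm{Box}_t/U(\mathcal P_t)|\le D^{s+2}L^s\le(\log m)^{s+\epsilon},$$

where the first step is the test in Line 5, and the second holds for large $m$ because $(s+2)\kappa<\epsilon$.

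**Running time.** There are fewer than $N$ rounds. In each round, the number of matrices $E$, the size of the box, and the bit length of every rational are $(\log m)^{O_{s,\epsilon}(1)}$. Constructing a partition requires sorting $n$ tuples, and testing one congruence requires $O(n)$ rational operations. Each round makes $n(\log m)^{O_{s,\epsilon}(1)}$ congruence tests. This gives the stated time. ∎

## C Proofs for Real Matrices

### C.1 Counting Along a Curve

**Lemma C.1.** *Let $E$ and $V$ be spaces of real analytic functions on an open interval, with $\dim E=k\ge1$ and $\dim V\le s$. Up to scaling, at most $\binom{k+s-1}{s}$ nonzero functions $g\in E$ satisfy $g'=vg$ for some $v\in V$.*

*Proof.* Complexify both spaces. In $\mathbb P(E)\times\mathbb P(\mathbb C\oplus V)$, consider the points $([g],[\lambda:v])$ with $\lambda g'=vg$. This is a system of bilinear equations.

A product of nonzero analytic functions is nonzero, so no solution has $\lambda=0$. The projection of the solution set to the second factor is thus a projective variety that misses a hyperplane, and hence it is finite. For each $v$, the equation $g'=vg$ determines $g$ up to scaling. So the solution set is finite, and Theorem A.2(1) applies. ∎

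### C.2 Counting Isolated Points

The next lemma adapts the Khovanskii–Rolle argument to isolated solutions that may be degenerate.

**Lemma C.2.** *Let $d\ge1$, and let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^d$ such that $\Delta=\{x:\ell_j(x)>0\ \forall j\}$ is bounded. Let $\Psi$ be a linear space of functions of the form $\sum_jc_j\log\ell_j$. Then its common zero set $X\subseteq\Delta$ has at most $2^{O(d^2)}N^d$ isolated points.*

*Proof.* **Step 1: reduce to $d+1$ functions.** Consider the tuples $(x,\psi_0,\dots,\psi_d)\in(\Delta\setminus X)\times\Psi^{d+1}$ with all $\psi_a(x)=0$. They form a manifold of dimension $(d+1)\dim\Psi-1$, so their projection to $\Psi^{d+1}$ has measure zero. Hence some $\psi_0,\dots,\psi_d\in\Psi$ have common zero set exactly $X$.

**Step 2: pass to a nondegenerate system.** Take any $Z$ isolated points of $X$. They are strict local minima of $\phi=\frac12\sum_a\psi_a^2$. For a sufficiently small regular value $b$ of $\nabla\phi$, the function $\phi-\langle b,x\rangle$ has a nondegenerate critical point near each of them.

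Put $\pi=\prod_j\ell_j$. Then the system

$$y_a-\psi_a(x)=0\quad(0\le a\le d),\qquad \pi(x)\Big(\sum_ay_a\nabla\psi_a(x)-b\Big)=0$$

has at least $Z$ nondegenerate solutions in $\Omega=\Delta\times(-1,1)^{d+1}$. It consists of $d+1$ logarithmic equations and $d$ polynomial equations.

Say that a polynomial has *weight* at most $\mu$ if its degree is at most $\mu N$ in $x$ and at most $\mu$ in $y$. Our polynomial equations have weight at most one. So do the entries of $\pi\nabla(y_a-\psi_a)$, and we assign weight one to each logarithmic equation. The total weight is then at most $2d+1$. The polynomial $\omega=\pi\prod_a(1-y_a^2)$ has weight at most $2d+2$. It is positive on $\Omega$ and zero on its boundary.

**Step 3: remove one logarithmic equation.** Suppose the current system has $k\ge1$ logarithmic equations, total weight at most $\sigma$, and $Z$ marked nondegenerate solutions. Let $F=0$ be one of the logarithmic equations. By Sard's theorem, we can add small constants to the other equations so that they define a smooth curve in $\Omega$, along which their gradients are independent. The marked solutions persist under this change.

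Let $\mathcal J$ be the Jacobian determinant of the system. The cofactors of the row $\nabla F$ form a nowhere zero tangent field on the curve, and $\mathcal J$ is the derivative of $F$ along this field. The function $G=\omega\pi^k\mathcal J$ is a polynomial of weight at most $\sigma+2d+2$. It is nonzero at the marked solutions and zero on the boundary of $\Omega$.

From each marked solution, follow the tangent field until a marked solution is reached, possibly the same one. If this happens, Rolle's theorem gives a zero of $G$ on the way. Otherwise the curve leaves every compact subset of $\Omega$, and $G$ tends to zero along it.

These $Z$ open arcs are disjoint, and each meets $G^2=\eta$ for all sufficiently small $\eta>0$. Choose such an $\eta$ that is a regular value of $G^2$ on the curve, and replace $F$ by $G^2-\eta$. The new system has at least $Z$ nondegenerate solutions in $\Omega$. It has $k-1$ logarithmic equations and total weight at most $3\sigma+4d+4$.

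**Step 4: count.** After $d+1$ replacements, all equations are polynomial and the total weight is $\sigma=2^{O(d)}$. By Theorem A.2(2),

$$Z\le\binom{2d+1}{d}(\sigma N)^d\sigma^{d+1}=2^{O(d^2)}N^d .\qquad∎$$

### C.3 Proof of the Upper Bound in Theorem 5.1

We prove $\chi(A)\le2^{cr^2}(s+1)^{r-1}$ by induction on $r$, for a sufficiently large absolute constant $c$. The case $r=1$ is immediate. Assume $\operatorname{rank}(A)=r\ge2$, and put $d=r-1$. Pass to the normalization $B$, and write $\log B_{i,j}=\langle p_i,q_j\rangle$.

Extend the all-ones column of $B$ to a basis of its columns. Let $x_i\in\mathbb R^d$ list the entries of row $i$ in the other $d$ basis columns. Then $B_{i,j}=\ell_j(x_i)$ for affine functions $\ell_j$. These include the constant $1$ and the coordinate functions, so they span the $r$-dimensional space of affine functions.

Choose a set $J$ of at most $r(s+1)$ columns whose tensors $\ell_j\otimes(1,q_j)$ span those of all columns. Let $\Delta$ be the intersection of $\{x:\ell_j(x)>0\ \forall j\in J\}$ with a bounded open cube containing every $x_i$. Define

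$$X=\{x\in\Delta:\ \text{some }p\in\mathbb R^s\text{ has }\log\ell_j(x)=\langle p,q_j\rangle\text{ for all }j\in J\}.$$

This set contains every $x_i$. It is the common zero set of the functions $\sum_{j\in J}c_j\log\ell_j$ with $\sum_{j\in J}c_jq_j=0$.

**Case 1: every $x_i$ is isolated in $X$.** Apply Lemma C.2 with $N\le r(s+1)+2d$. It shows that $B$ has at most $2^{cr^2}(s+1)^{r-1}$ distinct rows. Each group of equal rows is a rank-one submatrix.

**Case 2: some $x_i$ is not isolated.** By Theorem A.3, $X$ contains a nonconstant analytic arc $x(t)$. We take it close enough to $x_i$ that $g_j(t)=\ell_j(x(t))$ is positive for every column $j$. Applying a fixed pseudoinverse gives an analytic $p(t)$ with $\log g_j(t)=\langle p(t),q_j\rangle$ for $j\in J$. Differentiating, we get

$$g_j'-\langle p',q_j\rangle g_j=0\tag{4}$$

for $j\in J$. The left side is a linear function of the tensor $\ell_j\otimes(1,q_j)$. By the choice of $J$, equation (4) therefore holds for every column.

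Let $k$ be the dimension of the span of the $g_j$. This span contains $1$ and the coordinates of $x(t)$, so $k\ge2$. Apply Lemma C.1 with $V$ spanned by the coordinates of $p'$. The functions $g_j$ fall into at most

$$\binom{k+s-1}{s}\le(s+1)^{k-1}$$

classes under proportionality.

Restriction of affine functions to the arc has a kernel of dimension $r-k$. The functions $\ell_j$ in one class are proportional modulo this kernel. So the columns in that class form a submatrix of rank at most $r-k+1<r$, and this submatrix has an $(s,0)$-embedding. By induction,

$$\chi(A)\le(s+1)^{k-1}\cdot2^{c(r-k+1)^2}(s+1)^{r-k}\le2^{cr^2}(s+1)^{r-1}.\qquad∎$$

## D Examples Showing That the Bounds Are Tight

We use one observation twice. If an $n\times n$ matrix has no zero $2\times2$ minor, then each of its rank-one submatrices lies in one row or one column. Hence $\chi\ge n$.

### D.1 Proof of Theorem 4.3

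**Part 1.** Let $T=\lfloor\log m/(s\log\log m)\rfloor$. Index the rows by $e\in\{0,\dots,T-1\}^s$ and the columns by $z\in[T]^s$, and put $A_{e,z}=z^e$. The entries are at most $T^{sT}\le m$, and $\log A_{e,z}=\langle e,\log z\rangle$. The matrix is a Kronecker power of a nonsingular Vandermonde matrix, so its rank is $T^s$.

**Part 2.** Let $b=\lfloor m/2\rfloor$ and $n=\lfloor m^{1/(4s+4)}\rfloor$, and put $A_{i,j}=b+ij$ for $i,j\in[n]$. Truncate the series for $\log(1+ij/b)$ after $s$ terms. This gives an embedding of dimension $s$ with error at most

$$(n^2/b)^{s+1}\le m^{1/2}(3/m)^{s+1}\le m^{-s}.$$

Every $2\times2$ minor has the form $b(i-i')(j-j')\ne0$, so $\chi(A)\ge n$.

**Part 3.** The matrix $m\mathbf 1\mathbf 1^\top-I$ is nonsingular in every size. Its logarithm is within $\frac12\log\frac m{m-1}\le1/m$ of a constant. ∎

### D.2 Proof of Theorem 4.4

Suppose the conjecture is true. Write $\log B_{i,j}=p_iq_j$ and $L=8\log m$. We may assume $\log B\ne0$. All the numbers $e^{p_iq_j}$ are rational, so either the $p_i$ or the $q_j$ span a one-dimensional space over $\mathbb Q$. After transposing and rescaling, we may assume that the $p_i$ are integers with greatest common divisor one.

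Then $z_j=e^{q_j}$ is a product of integer powers of entries of $B$, so it is rational. With $P=\max_i|p_i|$, we have $P\,h(z_j)\le L$. Thus $B$ has at most $2P+1$ distinct rows and at most $e^{2L/P}$ distinct columns. If $P\le4L/\log L$, the first number is $O(L/\log L)$. Otherwise the second is at most $\sqrt L$. Grouping equal rows, or equal columns, gives the required grid.

Now suppose that $x_1,x_2,y_1,y_2$ form a counterexample. For $u,v\in\{0,\dots,T-1\}^2$, put

$$A_{u,v}=\exp\big((u_1x_1+u_2x_2)(v_1y_1+v_2y_2)\big).$$

The $T^2$ numbers $u_1x_1+u_2x_2$ are distinct, and so are the numbers $v_1y_1+v_2y_2$. A nontrivial combination of $T^2$ distinct real exponentials has fewer than $T^2$ real zeros. Hence $A$ has rank $T^2$.

Let $b$ be the product of the denominators of the four rationals $e^{x_iy_j}$. Then $b^{T^2}A$ has a $(1,0)$-embedding and positive integer entries of size $e^{O(T^2)}$. Taking $T=\Theta(\sqrt{\log m})$ completes the proof. ∎

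### D.3 Proof of the Lower Bound in Theorem 5.1

For $e\in\mathbb Z_{\ge0}^s$ with $\sum_le_l\le r-1$, let

$$g_e(t)=\prod_{l=1}^s(t+l)^{e_l}.$$

There are $n=\binom{r+s-1}{s}$ such polynomials. For $e\ne e'$, the ratio $g_e/g_{e'}$ is a nonconstant rational function, so it takes each value finitely often. We can therefore choose $t_1,\dots,t_n>0$ one at a time so that each of these ratios takes $n$ distinct values on them.

Put $A_{e,j}=g_e(t_j)$. The polynomials have degree below $r$, so $\operatorname{rank}(A)\le r$. The identity $\log A_{e,j}=\sum_le_l\log(t_j+l)$ gives an $(s,0)$-embedding. No $2\times2$ minor vanishes, so $\chi(A)\ge n$. ∎
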